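# Mixed Membership Block Models Are Identifiable Without Rank Conditions or a Known Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study identifiability of the mixed membership stochastic block model with Dirichlet memberships. Existing guarantees need a connectivity matrix of full or nearly full rank, and moment methods usually take the Dirichlet concentration as given. We remove both requirements. Among models with at most $k$ communities, the probabilities of subgraphs with $O(k^2\log k)$ edges determine the number of communities, the Dirichlet parameters and the connectivity matrix. The only exceptions are duplicate communities and the concentration of a one-community model. The number of edges is optimal up to the logarithm. The main step shows that the concentration is the smallest positive root of an observable Hankel determinant. This step also gives the exact document length, $2k$, needed to identify latent Dirichlet allocation with $k$ arbitrary topics and unknown concentration. Without a bound on the number of communities, no fixed network size suffices.

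## 1 Introduction

The members of a network often belong to several communities at once. Suppose that we record friendships in many classrooms, and that each student divides their time among $k$ social roles. The mixed membership stochastic block model [1] describes such data with two parameters. A matrix $B$ gives the probability of a tie between two roles, and a Dirichlet parameter $\alpha$ governs how students mix the roles. Does the distribution of the observed networks determine $k$, $\alpha$ and $B$?

The available answers depend on linear independence. If $B$ is invertible, it gives full-rank views of each membership vector, and tensor decomposition applies [4]. But simple hypotheses about the roles make $B$ singular. If roles differ only in sociability, then $B_{ij}=f_if_j$ has rank one for every $k$. When memberships are treated as fixed parameters, low-rank models are generally not identifiable [18].

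A second difficulty is the *concentration* $\tau=\sum_i\alpha_i$, which measures how strongly the communities overlap. Dirichlet moments can be converted into moments of a finite mixture, but the conversion depends on $\tau$. A model with extreme roles and heavy mixing could therefore imitate one with moderate roles and light mixing.

We resolve this by studying the conversion at a *wrong* concentration $\beta$. At $\beta=\tau$, the converted moments come from $k$ atoms, so their Hankel matrix of order $k+1$ is singular. We prove that for every $\beta<\tau$ this matrix is positive definite. This identifies $\tau$ and $k$ before anything is known about $B$.

**Contributions.** We give a necessary and sufficient condition for identifiability among models with a bounded number of communities: there are at least two communities, and no two are duplicates. The result covers directed and undirected networks. We show that subgraphs with $O(k^2\log k)$ edges suffice and that $\Omega(k^2)$ edges can be necessary. For topic models we obtain the exact threshold of $2k$ words per document. Finally, we show that a bound on the number of communities is needed only to exclude competitors with a smaller concentration.

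**Notation.** We write $[k]=\{1,\dots,k\}$ and $(x)_d=x(x+1)\cdots(x+d-1)$. Logarithms are natural. Primes denote the parameters of a competing model.

## 2 Related Work

**Mixed membership networks.** Anandkumar et al. [4] learn the Dirichlet model from three-star counts, assuming full rank and a given concentration. Mao et al. [18] treat memberships as parameters and assume that every community has a pure node. They prove identifiability at rank $k$, and at rank $k-1$ under an affine independence condition. In the remaining cases, one fully mixed node destroys identifiability. To our knowledge, no identification theorem was known for the Dirichlet model with arbitrary $B$ and unknown $\tau$.

**Block models with hard labels.** Allman et al. [2] prove generic identifiability, and Celisse et al. [8] treat communities with distinct expected degrees. Bickel et al. [6] develop a method of moments based on subgraph counts. Lovász and Sós [16] show that finitely many subgraph densities determine any block model. Grzesik et al. [13] reduce the size of these subgraphs to $4k^2-k$ vertices. Dharmawan and Chin [10] study bounded-order non-identifiability in latent structure block models.

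Our Lemma 3 follows the strategy of [13, 16], which is to build a rooted test supported on copies of one model. We must bound edges instead of vertices, because converting Dirichlet moments splits vertices. For edge-weighted graphs without vertex weights, Hordan et al. [14] give a quadratic lower bound and a cubic upper bound on the corresponding degree.

**Topic models and Dirichlet means.** Spectral methods for latent Dirichlet allocation (LDA) [7] use three words per document, with linearly independent topics and a given concentration [3]. Mixtures of $k$ arbitrary distributions are identified by $2k-1$ observations per group [19, 20]. Do et al. [11] transfer such results to admixture models through a correspondence between moment tensors. Our Lemma 2 is the network version of that correspondence.

The positivity in Lemma 1 is related to the high-temperature projections of Benaych-Georges et al. [5], which arise as limits of corners of random matrices. We give a direct proof through a Gram representation. It provides the strict inequality that identification requires.

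## 3 Setup and Preliminaries

A model is a pair $(\alpha,B)$ with $\alpha\in(0,\infty)^k$ and $B\in[0,1]^{k\times k}$. Put $\tau=\sum_i\alpha_i$ and $a=\alpha/\tau$. We make two assumptions.

**A1.** *Nodes have independent memberships $\theta_v\sim\mathrm{Dir}(\alpha)$. Given the memberships, the edges $u\to v$ with $u\ne v$ appear independently with probabilities $\theta_u^\top B\theta_v$. In the undirected version, $B$ is symmetric and there is one draw per unordered pair.*

**A2.** *No two communities have both the same row and the same column of $B$.*

A2 loses no generality. Duplicate communities can be merged by adding their Dirichlet parameters, and this leaves the network distribution unchanged.

**Motif moments.** A *motif* $F$ is an orientation of a finite simple graph. Its moment

$$m(F)=\mathbb E\prod_{(u,v)\in E(F)}\theta_u^\top B\theta_v$$

is the probability that all its edges are present. Moments multiply over connected components. Hence the distribution of a network on $n$ nodes determines all motif moments with at most $n-1$ edges.

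We also use the analogous quantity for hard labels. For a real matrix $H$ and a directed multigraph $F$, possibly with loops, let

$$t(F;a,H)=\sum_{x:V(F)\to[k]}\ \prod_{v\in V(F)}a_{x_v}\prod_{(u,v)\in E(F)}H(x_u,x_v).$$

**Dirichlet means.** For real numbers $f_1,\dots,f_k$ and $\theta\sim\mathrm{Dir}(\alpha)$, the variable $X=\sum_i\theta_if_i$ is called a Dirichlet mean. It satisfies the classical identity [9]

$$\mathbb E(u-X)^{-\tau}=\prod_i(u-f_i)^{-\alpha_i},\qquad u>\max_i|f_i|. \tag{1}$$

To verify it, write $\theta=G/\sum_iG_i$ with independent $G_i\sim\mathrm{Gamma}(\alpha_i)$. Both sides, multiplied by $u^\tau$, equal $\mathbb E\exp(\sum_if_iG_i/u)$.

Let $\mu_d=\mathbb EX^d$. For a trial concentration $\beta>0$, define $\kappa_0^\beta=1$ and $\kappa_1^\beta,\kappa_2^\beta,\dots$ by

$$\varphi(s):=\mathbb E(1-sX)^{-\beta}=\sum_{d\ge0}\frac{(\beta)_d}{d!}\mu_ds^d=\exp\Big(\beta\sum_{d\ge1}\frac{\kappa_d^\beta}{d}s^d\Big). \tag{2}$$

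Each $\kappa_d^\beta$ is a polynomial in $\beta,\mu_1,\dots,\mu_d$. It is homogeneous of weight $d$ when $\mu_j$ has weight $j$ and $\beta$ has weight zero. For fixed $\beta$, the first $d$ terms of either sequence determine those of the other. By (1),

$$\kappa_d^\tau=\sum_ia_if_i^d. \tag{3}$$

Finally, define the Hankel determinant

$$D_r^\beta=\det\big(\kappa_{i+j}^\beta\big)_{i,j=0}^r .$$

It involves only $\mu_1,\dots,\mu_{2r}$ and has weight $r(r+1)$.

## 4 Identification Under Mixed Membership

We first identify $\tau$ and $k$, and then the remaining parameters. Full proofs are in the Appendix.

### 4.1 The Concentration and the Number of Communities

**Lemma 1.** *Let $k\ge2$ and let $f_1,\dots,f_k$ be distinct.*

1. *If $0<\beta<\tau$, the matrix $(\kappa_{i+j}^\beta)_{i,j=0}^r$ is positive definite for every $r$.*
2. *At $\beta=\tau$, we have $D_r^\tau>0$ for $r<k$ and $D_r^\tau=0$ for $r\ge k$.*

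The determinant can be made observable without knowing $B$.

**Theorem 1 (Concentration).** *For each $r\ge1$ there is a linear combination $\Delta_r(\beta)$ of moments of motifs with $2r(r+1)$ edges, whose coefficients are universal polynomials in $\beta$, with the following properties under A1–A2.*

1. *If $k=1$, then $\Delta_r(\beta)=0$ for all $\beta>0$.*
2. *If $k\ge2$, then $\Delta_r(\beta)>0$ for $0<\beta<\tau$.*
3. *We have $\Delta_r(\tau)>0$ for $r<k$ and $\Delta_r(\tau)=0$ for $r\ge k$.*

Thus, given any upper bound $K\ge k\ge2$, the concentration is the smallest positive root of $\Delta_K$. The number of communities is then the least $r$ with $\Delta_r(\tau)=0$.

**Proof sketches.** Draw labels $Z_1,Z_2,\dots$ independently from $\theta$. We construct an independent random time $J$ and polynomials $P_i$ of degree $i$ such that

$$\kappa_{i+j}^\beta=\mathbb E\Big[\mathbb E[P_i(X)\mid J,Z_1,\dots,Z_J]\ \mathbb E[P_j(X)\mid J,Z_1,\dots,Z_J]\Big].$$

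So the Hankel matrix is a Gram matrix. For $\beta<\tau$ the time $J$ is unbounded, and the labels eventually reveal $X$. This makes the matrix nonsingular. For Theorem 1, paths of length two to a common root produce a Dirichlet mean whose atoms are almost surely distinct.

### 4.2 The Remaining Parameters

Once the concentrations agree, mixed memberships can be replaced by hard labels without changing the number of edges.

**Lemma 2.** *Suppose that two models have the same concentration and the same moments for all motifs with at most $N$ edges. Then $t(F;a,B)=t(F;a',B')$ for all these motifs.*

**Lemma 3.** *Let $k\ge2$. Let $a,a'\in\mathbb R^k$ be positive probability vectors, and let $H,H'$ be real $k\times k$ matrices, each with distinct rows. Suppose that $t(F;a,H)=t(F;a',H')$ for every directed multigraph with at most $30k^2\log(2k)$ edges. Then $(a,H)$ and $(a',H')$ agree up to a permutation of $[k]$.*

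Our main result is the following.

**Theorem 2 (Identifiability).** *Let $(\alpha,B)$ and $(\alpha',B')$ satisfy A1–A2, with $k\ge2$ and $k'$ communities. Assume that $k'\le k$ or $\tau'\ge\tau$. If the models have the same moments for all motifs with at most*

$$90k^2\log(2k)$$

*edges, then $k'=k$ and their parameters agree up to a permutation of the communities.*

To compare two models with at most $K$ communities, apply the theorem with the larger one as $(\alpha,B)$. It follows that the network distribution on $O(K^2\log K)$ nodes identifies every model in this class that satisfies A2 and has at least two communities.

**Proof sketch.** Theorem 1 gives $\tau'=\tau$ and $k'=k$. Lemma 2 then gives equal hard-label densities on simple graphs. Subdividing edges extends this to multigraphs, for a matrix from which $B$ can be recovered. Lemma 3 finishes the argument by fixing the matrix entries and then the weights, one at a time.

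### 4.3 Topic Models

In LDA, the topics $p_1,\dots,p_k$ are distributions on a finite vocabulary. A document draws $\theta\sim\mathrm{Dir}(\alpha)$ and then draws its words independently from $\sum_i\theta_ip_i$. Here Lemma 1 gives an exact threshold.

**Theorem 3 (Document length).** *Let $k\ge2$. The distribution of documents of length $2k$ identifies every LDA model with $k$ distinct topics, up to permutation, among models with at most $k$ distinct topics and arbitrary concentration. Length $2k-1$ does not suffice, even with a two-word vocabulary.*

In the worst case, an unknown concentration therefore costs exactly one word beyond the $2k-1$ needed for ordinary mixtures.

## 5 Roles of the Assumptions

**Can A2 or the condition $k\ge2$ be removed?** No. The Dirichlet mass of duplicate communities can be redistributed between them. With one community, the network distribution does not depend on $\tau$.

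**Can the competitor be unrestricted?** Theorem 2 allows arbitrarily many competing communities when $\tau'\ge\tau$. This fails when $\tau'<\tau$.

**Proposition 1.** *Let $k,k'\ge2$, $\alpha\in(0,\infty)^k$ and $0<\tau'<\tau$. There are $f\in(0,1)^k$ and $f'\in(0,1)^{k'}$, each with distinct entries, and $\alpha'\in(0,\infty)^{k'}$ with sum $\tau'$, whose Dirichlet means have the same moments through order $2k'-1$. The vector $f$ can be chosen independently of $k'$. The undirected models $(\alpha,ff^\top)$ and $(\alpha',f'f'^\top)$ satisfy A2 and have the same distribution on $2k'$ nodes.*

A single two-community model can thus be imitated on networks of any prescribed size. Taking $k'=k$ shows that undirected identification can require $2k+1$ nodes even when $k$ is known.

**Would smaller motifs suffice?** At most a logarithmic factor can be saved.

**Proposition 2.** *For every odd $k\ge7$ there are two symmetric models satisfying A2, with $k$ communities and the same $\alpha$, that are not permutations of each other and have equal moments for all motifs with fewer than $(k^2-1)/4$ edges.*

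## 6 Discussion

Dirichlet memberships make the mixed membership block model identifiable at every rank. The concentration is determined by the first point at which a Hankel matrix becomes singular, and the remaining parameters are determined by moments of nearly optimal order.

**Limitations and future work.** We determine the necessary number of edges up to a logarithm, but we do not determine the necessary number of nodes. For undirected networks it lies between $2k+1$ and $O(k^2\log k)$. The results concern exact distributions. They give neither sample complexity bounds nor an efficient algorithm for recovering $B$. It would also be useful to know which other membership distributions satisfy an analogue of Lemma 1.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

By (3), the Hankel matrix at $\beta=\tau$ is the Gram matrix of $1,x,\dots,x^r$ under a measure with exactly $k$ atoms. This proves part 2. For part 1, fix $0<\beta<\tau$.

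**A posterior identity.** Given $\theta$, draw independent labels $Z_1,Z_2,\dots$ with distribution $\theta$. Let $\mathbb E_j$ denote expectation conditional on $Z_1,\dots,Z_j$. If $N_i$ counts label $i$ among these draws, the conditional law of $\theta$ is $\mathrm{Dir}(\alpha+N)$. The next label equals $i$ with probability $(\alpha_i+N_i)/(\tau+j)$.

For $\gamma>0$ and $u,v>1+\max_i|f_i|$, put

$$R_j^\gamma(u,v)=\mathbb E\big[\mathbb E_j[(u-X)^{-\gamma}]\ \mathbb E_j[(v-X)^{-\gamma}]\big].$$

Let $\partial=\partial_u-\partial_v$ and $w_i=(u-f_i)(v-f_i)$. Applying (1) to the conditional law gives

$$R_j^{\tau+j}=\mathbb E\prod_iw_i^{-\alpha_i-N_i}.$$

Since $\partial w_i=-(u-v)$ for every $i$,

$$\partial R_j^{\tau+j}=(u-v)\,\mathbb E\Big[\sum_l\frac{\alpha_l+N_l}{w_l}\prod_iw_i^{-\alpha_i-N_i}\Big]=(\tau+j)(u-v)R_{j+1}^{\tau+j+1}. \tag{4}$$

**Lowering the exponent.** Write $\mathrm b(\cdot,\cdot)$ for Euler's beta function. For positive $z,\eta,\gamma$,

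$$\int_0^\infty s^{\eta-1}(z+s)^{-\eta-\gamma}\,ds=\mathrm b(\eta,\gamma)z^{-\gamma}. \tag{5}$$

Take $\eta=\tau+j-\beta>0$. Evaluate (4) at $(u+s,v+t)$, multiply by $(st)^{\eta-1}$, and integrate over $s,t>0$. Every term converges absolutely by (5). The left side becomes $\mathrm b(\eta,\beta)^2\,\partial R_j^\beta$.

On the right, split $(u+s)-(v+t)$ as $(u-v)+(s-t)$. The first part contributes

$$(\tau+j)\,\mathrm b(\eta,\beta+1)^2\,(u-v)R_{j+1}^{\beta+1}.$$

The second contributes $(\tau+j)\,\mathrm b(\eta+1,\beta)\,\mathrm b(\eta,\beta+1)$ times

$$\mathbb E\Big[\mathbb E_{j+1}[(u-X)^{-\beta}]\,\mathbb E_{j+1}[(v-X)^{-\beta-1}]-\mathbb E_{j+1}[(u-X)^{-\beta-1}]\,\mathbb E_{j+1}[(v-X)^{-\beta}]\Big],$$

and this expectation equals $\beta^{-1}\partial R_{j+1}^\beta$.

Put $h_j=\beta/(\tau+j)\in(0,1)$. Then $\mathrm b(\eta,\beta+1)=h_j\mathrm b(\eta,\beta)$ and $\mathrm b(\eta+1,\beta)=(1-h_j)\mathrm b(\eta,\beta)$. Dividing by $\mathrm b(\eta,\beta)^2$ yields

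$$\partial R_j^\beta=h_j\,\beta(u-v)R_{j+1}^{\beta+1}+(1-h_j)\,\partial R_{j+1}^\beta. \tag{6}$$

Because $\sum_jh_j=\infty$, we have $\prod_j(1-h_j)=0$. Hence the positive numbers

$$\pi_{j+1}=h_j\prod_{l<j}(1-h_l),\qquad j\ge0,$$

sum to one. They give the law of the time $J$ in Section 4.1. Since $|\partial R_j^\beta|\le2\beta$, the remainder tends to zero when we iterate (6). Therefore

$$\partial R_0^\beta=\beta(u-v)\sum_{l\ge1}\pi_lR_l^{\beta+1}. \tag{7}$$

**The Gram representation.** Let $\Phi(u)=u^{-\beta}\varphi(1/u)$, so that $R_0^\beta=\Phi(u)\Phi(v)$. For large $u$, equation (2) gives

$$-\Phi'(u)/\Phi(u)=\beta\sum_{d\ge0}\kappa_d^\beta u^{-d-1}.$$

Consequently,

$$\partial R_0^\beta=\beta(u-v)\Phi(u)\Phi(v)\sum_{i,j\ge0}\kappa_{i+j}^\beta u^{-i-1}v^{-j-1}.$$

Define polynomials $P_i$ by

$$(1-sx)^{-\beta-1}/\varphi(s)=\sum_{i\ge0}P_i(x)s^i.$$

The polynomial $P_i$ has degree exactly $i$, with leading coefficient $(\beta+1)_i/i!$.

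For large $u\ne v$, divide (7) by $\beta(u-v)\Phi(u)\Phi(v)$. Since $X$ is bounded, both sides are absolutely convergent power series in $1/u$ and $1/v$. Comparing coefficients gives

$$\kappa_{i+j}^\beta=\sum_{l\ge1}\pi_l\,\mathbb E\big[\mathbb E_l[P_i(X)]\ \mathbb E_l[P_j(X)]\big]. \tag{8}$$

**Strict positivity.** Let $c\in\mathbb R^{r+1}$ be nonzero, and put $P=\sum_ic_iP_i$. This is a nonzero polynomial. By (8),

$$\sum_{i,j}c_ic_j\kappa_{i+j}^\beta=\sum_{l\ge1}\pi_l\,\mathbb E\big[(\mathbb E_l[P(X)])^2\big].$$

If this vanishes, then $\mathbb E_l[P(X)]=0$ almost surely for every $l$. The infinite label sequence determines $\theta$ by the law of large numbers. Martingale convergence then gives $P(X)=0$ almost surely. This is impossible, because the support of $X$ is the nondegenerate interval $[\min_if_i,\max_if_i]$. ∎

### A.2 Proof of Theorem 1

Let $C=\mathbb E[\theta\theta^\top]$, which is positive definite, and set

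$$S=BCB^\top+B^\top CB.$$

Fix a root node $y$. Conditional on $\theta_y$, consider the Dirichlet mean $X=\theta_x^\top S\theta_y$ at a new node $x$. Its atoms are $f_i=(S\theta_y)_i$.

**The atoms are distinct.** For $i\ne j$, A2 says that at least one of $B(e_i-e_j)$ and $B^\top(e_i-e_j)$ is nonzero. Thus $(e_i-e_j)^\top S(e_i-e_j)>0$. So $f_i-f_j$ is a nonzero linear form in $\theta_y$, and it is nonzero almost surely.

**The moments are observable.** For a further node $z$,

$$X=\mathbb E_{\theta_z}\big[(\theta_x^\top B\theta_z)(\theta_y^\top B\theta_z)+(\theta_z^\top B\theta_x)(\theta_z^\top B\theta_y)\big].$$

Hence $\mu_d(y)=\mathbb E[X^d\mid\theta_y]$ is a sum of conditional moments of motifs formed by $d$ paths of length two between $x$ and $y$. Products of these quantities correspond to motifs glued only at $y$.

Form $D_r^\beta$ from the moments $\mu_d(y)$, and define

$$\Delta_r(\beta)=\mathbb E_{\theta_y}D_r^\beta .$$

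Since $D_r^\beta$ has weight $r(r+1)$, this is a universal combination of moments of motifs with $2r(r+1)$ edges.

For $k\ge2$, the claimed signs follow by averaging Lemma 1 over $\theta_y$. For $k=1$, the variable $X$ is constant. Then $\kappa_d^\beta=X^d$ for every $\beta$, and the Hankel matrix has rank one. ∎

### A.3 Proof of Lemma 2

Suppose that label $i$ occurs $N_i$ times among $i_1,\dots,i_d$. Then

$$\mathbb E[\theta_{i_1}\cdots\theta_{i_d}]=\frac{\prod_i(\alpha_i)_{N_i}}{(\tau)_d}.$$

Recall that $(x)_n=\sum_{\sigma\in S_n}x^{\mathrm{cyc}(\sigma)}$, where $\mathrm{cyc}$ counts cycles. The numerator is therefore a sum over the permutations of $[d]$ that preserve the labels. Each cycle with label $i$ contributes a factor $\alpha_i=\tau a_i$.

Let $F$ have no isolated vertices. Expand each factor $\theta_u^\top B\theta_v$ by assigning labels to the two ends of its edge, and apply the formula at every vertex. This gives

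$$m(F)=\frac1{\prod_v(\tau)_{\deg v}}\sum_{(\sigma_v)}\tau^{|V(F_\sigma)|}\,t(F_\sigma;a,B). \tag{9}$$

Here $\sigma_v$ ranges over the permutations of the edge ends at $v$. The motif $F_\sigma$ is obtained by splitting $v$ into one vertex for each cycle of $\sigma_v$.

Each $F_\sigma$ has as many edges as $F$ and has no isolated vertices. It either equals $F$ or has more vertices. The coefficient of $t(F;a,B)$ is positive, and all coefficients depend only on $F$ and $\tau$. For a fixed number $e$ of edges there are at most $2e$ vertices. Downward induction on the number of vertices proves the lemma. ∎

### A.4 Proof of Lemma 3

**Candidates and tests.** A *candidate* consists of one of the two models and a map $x:[k]\to[k]$ from *positions* to that model's *labels*. When evaluating a candidate, we write $a,H$ for the parameters of its model.

Consider a multigraph with roots $1,\dots,k$. Evaluate it on a candidate by assigning label $x_v$ to root $v$, multiplying the edge entries, and averaging the other labels with distribution $a$. A *test of cost at most $c$* is a linear combination of such functions, each with at most $c$ edges. Costs add under multiplication.

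For such a test $g$, the quantity

$$\sum_x g(x)^2\prod_{v\in[k]}a_{x_v}$$

is a combination of densities with at most $2c$ edges. The hypothesis therefore implies:

$(*)$ *If a test of cost at most $15k^2\log(2k)$ is nonzero on a candidate of one model, then it is nonzero on some candidate of the other.*

We build a test by successive multiplication, and call the candidates on which it is nonzero *survivors*. Suppose that another test $g$ of cost $c$ takes $s$ values on the survivors. We can *pin* $g$ to any one of these values by multiplying by $g-z$ for each other value $z$. This costs $(s-1)c$ and leaves at least one survivor.

**Step 1: restricting to greedy orderings.** For a bijective candidate and $0\le j\le k$, partition the positions $v$ according to their signatures

$$\big(H(x_v,x_1),\dots,H(x_v,x_j)\big).$$

Let $c_j$ be the number of parts. Then $c_0=1$, and $c_k=k$ because the rows are distinct.

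Among the bijective candidates of both models, choose one that lexicographically maximizes $(c_1,\dots,c_k)$. From now on $c_j$ refers to this candidate. For $v<w$, let $u(v,w)$ be the first coordinate at which its signatures for $v$ and $w$ differ. Start with the test

$$\prod_{v<w}\big(H(x_v,x_{u(v,w)})-H(x_w,x_{u(v,w)})\big),$$

which costs $\binom k2$ and is nonzero on the chosen candidate.

Every survivor is bijective, and its partitions refine those of the chosen candidate. By maximality the partitions are equal, so every survivor is also a maximizer. Put $d_j=c_{j+1}-c_j$ for $0\le j<k$. These numbers sum to $k-1$. Every survivor has the following property:

$(**)$ *For each part $P$ of the $j$-th partition and each label $z$, the entries $H(x_v,z)$ with $v\in P$ take at most $1+d_j$ values.*

If $z$ is among $x_1,\dots,x_j$, they take one value. Otherwise, moving $z$ to position $j+1$ preserves $c_1,\dots,c_j$. More than $1+d_j$ values would then increase $c_{j+1}$, contradicting maximality.

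**Step 2: pinning the matrix.** Pin the entries $H(x_v,x_u)$ column by column, in the order $u=1,\dots,k$. We choose their values by a weighted version of the halving argument for mistake bounds [15].

The *$j$-prefix* of a candidate consists of its model and $x_1,\dots,x_j$. Define the nonincreasing sequence

$$L_{-1}=2k^2,\qquad L_j=k\big(1+\min_{i\le j}d_i\big)\quad(0\le j<k),\qquad L_k=1.$$

Among survivors with a common $j$-prefix, the entry currently being pinned takes at most $L_j$ values. This is clear for $j=k$. For $j<k$ there are two cases.

- If $u\le j$, then $x_u$ is fixed, so there are at most $k$ values.
- If $u>j$, choose $i\le j$ minimizing $d_i$. The first $i$ columns have already been pinned. Thus $x_v$ lies in one fixed set, namely the labels with a prescribed signature against $x_1,\dots,x_i$. By $(**)$, each of the $k$ choices of $x_u$ gives at most $1+d_i$ values.

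Let $n_j\ge1$ count the distinct $j$-prefixes of survivors, and set

$$\Psi=\sum_{j=0}^k(L_{j-1}-L_j)\log n_j\ \ge0.$$

We have $n_j\le2k^j$ and

$$\sum_{j=0}^kj(L_{j-1}-L_j)\le\sum_{j=0}^{k-1}L_j\le k\sum_{j=0}^{k-1}(1+d_j)\le2k^2.$$

Thus initially $\Psi\le2k^2\log(2k)$.

Suppose that the current entry takes $s\ge2$ values. Necessarily $s\le L_{-1}$. If we pin it to a uniformly random one of these values, each $j$-prefix survives with probability at most $\min(1,L_j/s)$. By Jensen's inequality, the expected decrease in $\Psi$ is at least

$$\sum_{j=0}^k(L_{j-1}-L_j)\max\{0,\log(s/L_j)\}\ \ge\ \int_1^s\log(s/z)\,dz\ =\ s-1-\log s\ \ge\ \frac{s-1}4.$$

Some value achieves this decrease, at cost $s-1$. Always choosing such a value, we complete Step 2 at cost at most $8k^2\log(2k)$.

**Step 3: pinning the weights.** All survivors now have the same matrix $\widehat H(v,u)=H(x_v,x_u)$. Let $\Gamma$ be the group of permutations of the positions that preserve $\widehat H$. Any two survivors of the same model satisfy $x'=x\circ\gamma$ for some $\gamma\in\Gamma$.

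Put $r_v=(1,\widehat H(v,1),\dots,\widehat H(v,k))$. No two of these vectors are proportional, and $\Gamma$ permutes them by linear maps. For an orbit $U$ of $\Gamma$, let $\rho_U$ be the rank of $\{r_v:v\in U\}$. We need three facts.

(a) *The group induced on $U$ has order at most $|U|^{\rho_U}$.* Indeed, its action is determined by the images of a basis.

(b) *The orbit $U$ can be partitioned into at most $2|U|/\rho_U$ linearly independent sets.* Edmonds' theorem [12] says that a finite set of vectors can be partitioned into $m$ independent sets if every subset $A$ satisfies $|A|\le m\operatorname{rank}(A)$. A uniformly random $\Gamma$-translate of a basis in $U$ meets $A\subseteq U$ in $\rho_U|A|/|U|$ elements on average. This number is at most $\operatorname{rank}(A)$. Hence $m=\lceil|U|/\rho_U\rceil$ works.

(c) *An independent set that omits $r_u$ can be divided into two sets, neither of which spans $r_u$.* If the whole set spans $r_u$, separate one vector that has a nonzero coefficient in the unique expansion of $r_u$.

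Process the orbits in order of nondecreasing rank. Let $U$ be the current orbit, and let $V$ be the union of $U$ and all later orbits. Fix $u\in U$. By (b) and (c), the set $V\setminus\{u\}$ is covered by at most $4k/\rho_U$ sets that do not span $r_u$.

For each of these sets, choose a linear form that vanishes on it and equals one at $r_u$. Let $p$ be their product. The test

$$\sum_za_z\,p\big(1,H(z,x_1),\dots,H(z,x_k)\big)$$

costs at most $4k/\rho_U$. On survivors it equals

$$a_{x_u}+\sum_{v\notin V}p(r_v)a_{x_v}.$$

The last sum is constant, because the weights in earlier orbits have already been pinned. Pinning this test therefore pins $a_{x_u}$.

By (a), the survivors have at most $2|U|^{\rho_U}$ distinct restrictions to $U$, counting the choice of model. Let $s_u$ be the number of values of $a_{x_u}$ when we reach $u$. Then $s_u\le2|U|$. Choose the value retained by the fewest restrictions. This ensures

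$$\prod_{u\in U}s_u\le2|U|^{\rho_U}\le(2|U|)^{\rho_U}.$$

For $1\le s\le2|U|$, concavity of the logarithm gives $s-1\le2|U|\log s/\log(2|U|)$. Hence

$$\sum_{u\in U}(s_u-1)\le2|U|\rho_U.$$

The orbit $U$ therefore costs at most $8k|U|$, and Step 3 costs at most $8k^2$.

**Conclusion.** For $k\ge2$, the total cost is at most

$$\tfrac12k^2+8k^2\log(2k)+8k^2\le15k^2\log(2k).$$

By $(*)$, both models have survivors. These survivors are bijections with the same matrix entries and the same weights, so they give the required permutation. ∎

### A.5 Proof of Theorem 2

**Identifying $\tau$ and $k$.** The models have the same $\Delta_r(\beta)$ for all $r\le k$ and $\beta>0$. We apply Theorem 1 repeatedly. Since $\Delta_1(\tau)>0$, we have $k'\ge2$.

If $\tau'>\tau$, then $\Delta_k(\tau)$ vanishes for the first model and is positive for the second. If $\tau'<\tau$, then $k'\le k$ by hypothesis, and $\Delta_{k'}(\tau')$ vanishes for the second model and is positive for the first. Both cases are impossible, so $\tau'=\tau$.

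Now $\Delta_k(\tau)=0$ and $\Delta_{k-1}(\tau)>0$ imply $k'=k$. By Lemma 2, the hard-label densities agree on motifs with at most $90k^2\log(2k)$ edges.

**Passing to multigraphs.** We replace edges by paths, as in the connector constructions of [17]. Let $A=\operatorname{diag}(a)$, and define

$$T=A^{1/2}BA^{1/2},\qquad G=BAB^\top AB=A^{-1/2}(TT^\top T)A^{-1/2}.$$

The matrix $TT^\top T$ is obtained from $T$ by cubing its singular values. It therefore determines $T$ and has the same left and right kernels. It follows that $(a,G)$ determines $B$. It also follows from A2 that no two labels have both the same row and the same column in $G$.

Define $G'$ in the same way. Choose $\lambda$ so that $(s,t)\mapsto s+\lambda t$ is injective on the finite set of pairs of entries of $G$ and $G'$. Put

$$H=G+\lambda G^\top,\qquad H'=G'+\lambda G'^\top.$$

Each of these matrices has distinct rows. Any permutation that matches $H$ with $H'$ also matches $G$ with $G'$.

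The entry $G(x,y)$ is the rooted density of the path $x\to p\leftarrow q\to y$. Replacing every edge of a multigraph by such a path, in either direction, produces a motif. In particular, loops become triangles. Thus $t(F;a,H)$ is a linear combination of hard-label densities of motifs with $3|E(F)|$ edges, with the same coefficients for both models.

**Identifying $\alpha$ and $B$.** Lemma 3 now gives $a=a'$ and $H=H'$ after a permutation. Hence $G=G'$ and $B=B'$. Finally, $\alpha=\tau a=\alpha'$. ∎

### A.6 Proof of Proposition 1

Start with any distinct real numbers $f_1,\dots,f_k$, and take $\beta=\tau'$. The function $\log\varphi$ is analytic near zero. Hence there is $R\ge\max_i|f_i|$ with $|\kappa_d^\beta|\le R^d$ for all $d$.

By Lemma 1, all Hankel matrices of this sequence are positive definite. Hamburger's moment theorem gives a probability measure $\nu$ with these moments and infinite support. The bound on its even moments forces its support into $[-R,R]$.

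Gaussian quadrature for $\nu$ gives distinct nodes $f'_1,\dots,f'_{k'}\in[-R,R]$ and positive weights $a'_i$ such that

$$\sum_ia'_i(f'_i)^d=\kappa_d^\beta,\qquad0\le d\le2k'-1.$$

Set $\alpha'=\tau'a'$. By (2) and (3), the two Dirichlet means have the same moments through order $2k'-1$. Apply the map $x\mapsto\frac12+x/(4R)$ to all the atoms. This preserves the equality of moments, places the atoms in $(0,1)$, and does not depend on $k'$.

The matrices $ff^\top$ and $f'f'^\top$ have distinct rows. For $B=ff^\top$,

$$m(F)=\prod_v\mu_{\deg v}.$$

All degrees in a simple graph on $2k'$ nodes are at most $2k'-1$, so its moments agree in the two models. Inclusion–exclusion gives equality of the undirected network distributions. ∎

### A.7 Proof of Theorem 3

Suppose that two such models have the same distribution on documents of length $2k$. Choose a real function $g$ on the vocabulary whose expectations are different under all the distinct topics appearing in either model. Only finitely many hyperplanes need to be avoided.

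Put $f_i=\mathbb E_{p_i}g$. For words $W_1,\dots,W_d$ of one document,

$$\mathbb E\prod_{j\le d}g(W_j)=\mathbb E\Big(\sum_i\theta_if_i\Big)^d.$$

The two Dirichlet means therefore have the same moments through order $2k$, and the same $D_r^\beta$ for $r\le k$. The first step of Appendix A.5, with $D_r^\beta$ in place of $\Delta_r(\beta)$, gives $\tau'=\tau$ and $k'=k$.

By (3), the signed measure $\sum_ia_i\delta_{f_i}-\sum_ia'_i\delta_{f'_i}$ has vanishing moments of orders $0,\dots,2k-1$. It has at most $2k$ atoms, so it is zero by invertibility of the Vandermonde matrix. The choice of $g$ then matches the topics and their Dirichlet parameters.

For the lower bound, apply Proposition 1 with $k'=k$, and use the topics $(f_i,1-f_i)$ and $(f'_i,1-f'_i)$. The probability of any document of length $2k-1$ is the expectation of a polynomial of degree $2k-1$ in the Dirichlet mean. The two document distributions agree, although the concentrations differ. ∎

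### A.8 Proof of Proposition 2

Write $k=2\ell+1$ with $\ell\ge3$, and give all communities the same Dirichlet parameter. Index them by the disjoint union of $\mathbb Z_\ell$ and $\mathbb Z_{\ell+1}$. Let $B_\psi$ vanish within each side. Between the sides, set

$$B_\psi(i,j)=B_\psi(j,i)=\frac12+\frac14\cos\Big(\frac{2\pi i}{\ell}+\frac{2\pi j}{\ell+1}+\psi\Big),\qquad i\in\mathbb Z_\ell,\ j\in\mathbb Z_{\ell+1}.$$

Rows on different sides have different zero patterns. Rows on the same side have different first Fourier coefficients. Hence A2 holds. The choices $\psi=0$ and $\psi=\pi/(\ell(\ell+1))$ are not permutations of each other, since only the first has an entry equal to $3/4$.

To evaluate $t(F;a,B_\psi)$, first assign every vertex to a side. Only assignments in which every edge crosses between the sides contribute. Expand each edge entry into exponentials with frequency $\epsilon_e\in\{-1,0,1\}$. A term depends on $\psi$ only through $\exp(\mathrm i\psi\sum_e\epsilon_e)$.

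Summing over the labels eliminates a term unless the frequencies at every vertex sum to zero modulo the size of its side. Adding these conditions over each side shows that $\sum_e\epsilon_e$ is divisible by both $\ell$ and $\ell+1$.

If $F$ has fewer than $\ell(\ell+1)=(k^2-1)/4$ edges, this forces $\sum_e\epsilon_e=0$. Its hard-label density is then independent of $\psi$. By (9), so is its motif moment. ∎
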